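\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rkey}{R_{\mathrm{key}}}

\begin{document}

\title{Certifying quantum states without a shared private coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spot checking certifies the output of a history-dependent quantum source with a number of tests that does not grow with the number $N$ of rounds. When each system is a pair divided between two laboratories, this efficiency rests on a test coin that both laboratories know and the source does not. Here, we determine the cost of certification when no such coin is supplied. The laboratories start without a shared secret, communicate only in public, and cannot consult each other between the emission of a pair and the decision to test it. They may store and privately process tested systems, while the source may recover the untested ones. Fix a target state, a confidence level, and a bound on an observable that holds strictly for the target but is strictly violated by some state with the same marginals. We prove that the optimal number of tests is $\Theta(\log N)$ if the target has distillable secret key and $\Theta(\sqrt N)$ if it does not. This covers every entanglement witness that detects the target. In this setting, entanglement can therefore never be certified with a bounded number of tests, and it can be certified with $o(\sqrt N)$ tests exactly when it yields secret key. For full-rank targets and long runs, we also determine the dependence on the accuracy.
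\end{abstract}

\maketitle

\section{Introduction}

A quantum link is useful only if the pairs it delivers can be trusted, yet a pair that has been measured can no longer be delivered. Spot checking resolves this conflict by testing a few random rounds and drawing a conclusion about the others \cite{gocanin}. Navarro and Zambrano \cite{NZ} showed that the method stays efficient when each state depends arbitrarily on the earlier history. In their framework, $\mathcal O[\epsilon^{-2}\ln(1/\delta)]$ tests certify the average of an observable over the remaining rounds, with accuracy $\epsilon$ and failure probability $\delta$, however large the total number $N$ of rounds. Zhang, Seshadri, and Knill \cite{ZSK} obtained an $N$-independent number of tests by a different method. Both works apply their results to entangled pairs.

These protocols assign each round to testing or to use with a single private coin. On one processor, such a coin is easy to supply. Between two laboratories, it is a shared secret: both must test the same round to observe a correlation, and the source must not know which round this is. Agreeing in public beforehand informs the source. Agreeing after the pair has arrived means holding it, whereas Ref.~\cite{NZ} requires each untested system to go directly to its task. We ask how much of the guarantee survives with only local randomness and public communication.

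We work in a cryptographic model, in which the laboratories may store tested systems and keep their records secret, and everything outside them, including the untested systems, is available to the source. Fix a target state $\sigma$, a failure probability $\delta<1/2$, and a bound on an observable that $\sigma$ satisfies with margin $\epsilon>0$. If all states with the marginals of $\sigma$ satisfy the bound strictly, local tests are enough and the cost remains bounded. If one of them strictly violates it, we prove that the optimal number of tests is
\begin{align}
K_N=\begin{cases}
\Theta(\log N), & \sigma\text{ has distillable key},\\
\Theta(\sqrt N), & \text{otherwise}.
\end{cases}
\end{align}
No intermediate growth occurs. For a full-rank target, an observable that is not a sum of local terms, small $\epsilon$, and $N\geq\epsilon^{-5}$, the two costs are $\Theta(\epsilon^{-2}\log N)$ and $\Theta(\sqrt N/\epsilon)$. If the laboratories measure on arrival and the source learns every setting and outcome, as it may in Ref.~\cite{NZ}, the square-root cost applies even to a perfect Bell state.

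The upper bounds use known ideas. Independent, biased choices in two laboratories are standard in quantum key distribution, where they cause a square-root sifting loss \cite{LCA,TLGR}. A preshared secret has been used to coordinate such choices \cite{hwang,tan}, and key can be obtained from an untrusted source whenever its honest output is key distillable \cite{HHHLO}. Establishing a key in order to coordinate later meetings also appears in jamming-resistant communication \cite{strasser}. Our contribution is the converse, for arbitrary interactive quantum protocols. To our knowledge, neither the two lower bounds nor the resulting equivalence between efficient spot checking and key distillability has appeared before.

The proof has two steps. First, a source that can predict the rounds tested by both laboratories can replace almost all other pairs by a bad state with the correct marginals. Its predictions may involve incompatible measurements, so it makes them coherently and erases them afterwards. This step borrows the use of purifications from attacks on bit commitment \cite{mayers,lochau}, together with an estimate in the spirit of the quantum union bound \cite{gao}. Second, we bound the prediction errors. For a target without key, the bound comes from advantage distillation \cite{maurer,GGK,SLT}: test decisions that coincide unpredictably more often than independent coins allow can be converted into a key.

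Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives matching protocols. Section~\ref{sec:optimal} combines them and treats entanglement witnesses and energies. Section~\ref{sec:conclusion} discusses what remains open.

\section{Two-laboratory source model}\label{sec:model}

A source emits $N$ pairs $A_tB_t$ of fixed finite dimension. Alice and Bob have private quantum memories of any finite size, initially uncorrelated with each other and with the source, and an authenticated public channel. Round $t$ has three steps:
\begin{enumerate}
\item[(i)] \textit{Discussion.} The laboratories apply finitely many local instruments, each with finitely many outcomes, and exchange public messages. At the end, Alice holds a private bit $a_t$ and Bob holds a private bit $b_t$.
\item[(ii)] \textit{Emission.} The source, having heard every message, prepares $A_tB_t$. The pair may be entangled with the memory of the source.
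\item[(iii)] \textit{Test or use.} Alice keeps $A_t$ if $a_t=1$ and otherwise lets it pass untouched. Bob does the same with $B_t$ and $b_t$. Both bits then become public. The source may recover the systems that passed before its next emission.
\end{enumerate}
A final discussion ends with a public decision to accept or reject. The \emph{transcript} consists of all messages and published bits. Round $t$ is a \emph{joint test} if $a_t=b_t=1$ and a \emph{use round} if $a_t=b_t=0$. We write $S_U$ for the set of use rounds.

Allowing the source to recover untested systems expresses that the certificate must hold whatever the subsequent task does with them. Only Theorem~\ref{thm:sqrt}(a) uses this ability. Our other lower bounds need only a \emph{classical source}, which prepares a fresh pair in a state determined by the transcript and its own coins, and recovers nothing.

Let $\mathcal F_{t-1}$ be generated by the transcript and the classical records of the source at emission $t$. Let $\rho_t$ be the state of $A_tB_t$ conditional on $\mathcal F_{t-1}$ and $(a_t,b_t)$. For a Hermitian observable $W$ with $\norm{W}_\infty\leq1$, set $\omega_t=\tr(W\rho_t)$. We fix a target state $\sigma$, a failure probability $\delta\in(0,1/2)$, and a threshold $w\leq1$ with
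\begin{align}
\epsilon=w-\tr(W\sigma)>0.
\end{align}
A \emph{certification protocol} must accept the honest source $\sigma^{\otimes N}$ with probability at least $1-\delta$. It must also be sound, meaning that for every source
\begin{align}\label{eq:sound}
\Pr\!\left(\text{accept and }\sum_{t\in S_U}(\omega_t-w)\geq0\right)\leq\delta.
\end{align}
Acceptance thus certifies that the use-round average lies below $w$. A confidence interval for this average with radius less than $\epsilon/2$ yields such a protocol, so our lower bounds also apply to confidence intervals.

A protocol has \emph{cost} $K$ if each laboratory stops testing once it has kept $K$ systems. At most $2K$ rounds are then lost. We denote the smallest possible cost by $K_N$. Counting expected tests on the honest source would give the same orders of growth: by Markov's inequality, rejecting at a large multiple of the expectation increases $\delta$ only slightly. We sometimes also give the laboratories a preshared secret string of $s$ uniform bits. The quantity $K_N$ always refers to $s=0$.

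Two quantities determine the cost. The first is the largest value of $W$ compatible with the marginals of the target,
\begin{align}
w_*=\max\{\tr(W\tau):\tau\geq0,\ \tau_A=\sigma_A,\ \tau_B=\sigma_B\}.
\end{align}
The second is the distillable key $\Rkey(\sigma)$ \cite{DW,HHHO}. This is the supremum of the rates at which finite protocols of local operations and public communication (LOPC) turn copies of $\sigma$ into shared uniform bits. The bits must be secret, with vanishing trace-norm error, from an eavesdropper who holds a purification and the transcript.

\section{Lower bounds}\label{sec:lower}

We use two standard results. For positive semidefinite operators $F$ and $G$, write $Q(F,G)=\tr(\sqrt F\sqrt G)$.

\begin{theorem}[Binary discrimination \cite{PS,NS}]\label{thm:disc}
(a) If $\Pi$ projects onto the positive part of $F-G$ and $\Pi^\perp=\mathds 1-\Pi$, then
\begin{align}
\tr(\Pi^\perp F)+\tr(\Pi G)\leq Q(F,G).
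\end{align}
(b) For states $\varrho_0,\varrho_1$, the smallest error probability in distinguishing $\varrho_0^{\otimes n}$ from $\varrho_1^{\otimes n}$ with equal priors is at least
\begin{align}
e^{-o(n)}\left[\inf_{0<x<1}\tr(\varrho_0^x\varrho_1^{1-x})\right]^n.
\end{align}
\end{theorem}

\begin{theorem}[Devetak--Winter \cite{DW}]\label{thm:DW}
Suppose that Alice, Bob, and an eavesdropper share independent copies of a state on $XYE$, with $X$ and $Y$ classical. If $H(X|E)>H(X|Y)$, then Alice and Bob can distill secret key at a positive rate.
\end{theorem}

Throughout this section, we assume $w_*>w$ and fix a state $\tau$ with the marginals of $\sigma$ and $\tr(W\tau)>w$. Define
\begin{align}\label{eq:parameters}
\gamma&=\frac{\tr(W\tau)-w}{\tr(W\tau)-\tr(W\sigma)},\qquad
\theta=(1-2\delta)\gamma,\nonumber\\
\kappa&=1-\norm{\sqrt\sigma\sqrt\tau}_1.
\end{align}
All three numbers lie in $(0,1]$. By Uhlmann's theorem, there are purifications $\ket\sigma$ and $\ket\tau$ on $ABE$ with $\braket{\sigma}{\tau}=1-\kappa$. We also fix a certification protocol with cost $K$ and $s$ preshared bits.

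\subsection{Predicting the joint tests}

Consider the honest run in which the source prepares $\ket\sigma$ in every round and keeps $E_t$. Let $\Omega^t_{ab}$ be the subnormalized state of the transcript and $E_1\cdots E_{t-1}$ just before emission $t$, on the event $(a_t,b_t)=(a,b)$.

A \emph{predictor} is a sequence of projectors $\Pi_t$ on these registers, block diagonal in the transcript. We interpret $\Pi_t$ as an alarm that round $t$ may be a joint test. The total weights of missed joint tests and of false alarms are
\begin{align}
\mu=\sum_{t=1}^N\tr(\Pi_t^\perp\Omega^t_{11}),\qquad
\nu=\sum_{t=1}^N\tr(\Pi_t\Omega^t_{00}).
\end{align}
Every term refers to the undisturbed honest run. The following lemma shows that a source can exploit all the predictions in a single run, even if the projectors do not commute.

\begin{lemma}\label{lem:attack}
Every predictor satisfies
\begin{align}\label{eq:attack}
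\theta\leq7\sqrt{\kappa\mu}+\frac{2K+\nu}{N}.
\end{align}
If the predictor depends only on the transcript, soundness against classical sources suffices for this conclusion.
\end{lemma}

\begin{proof}
We construct a source that attacks until it gives up, and sends $\sigma$ from then on. In round $t$ of the attack, it applies the isometry
\begin{align}
\Pi_t\otimes\ket\sigma+\Pi_t^\perp\otimes\ket\tau
\end{align}
and emits $A_tB_t$. It then learns $(a_t,b_t)$.

If the round is not a joint test, the source holds $E_t$ and recovers at least one half of the pair. The vectors $\ket\tau$ and $\ket\sigma$ have the same marginal on whatever it does not hold. Hence a unitary on its own part maps $\ket\tau$ to $\ket\sigma$. The source applies this correction, controlled on $\Pi_t^\perp$.

If the round is a joint test, the source applies the instrument with Kraus operators $\Pi_t+\sqrt{1-\kappa}\,\Pi_t^\perp$ and $\sqrt\kappa\,\Pi_t^\perp$. It gives up on the second outcome.

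Dilate the operations of the laboratories to isometries and purify their initial state. Just before emission $t$, let $\psi_t$ be the global vector of the honest run. Let $\phi_t$ be the subnormalized vector of the attacked run on the branch where the source has not given up. Then $\phi_1=\psi_1$. Let $P_t$ be the product of $\Pi_t^\perp$ and the projector onto $a_t=b_t=1$, and set
\begin{align}
\ket v=\sqrt{1-\kappa}\ket\tau,\qquad \ket e=\ket\sigma-\ket v.
\end{align}
The operations of the source in round $t$ act as
\begin{align}
\psi_t&\mapsto\psi_t\otimes\ket\sigma,\nonumber\\
\phi_t&\mapsto P_t^\perp\phi_t\otimes\ket\sigma+P_t\phi_t\otimes\ket v.
\end{align}
Both vectors then undergo the same isometry. Writing $\xi_t=\psi_t-\phi_t$, their difference before that isometry is
\begin{align}
P_t^\perp\xi_t\otimes\ket\sigma+P_t\xi_t\otimes\ket v+P_t\psi_t\otimes\ket e.
\end{align}
We have $\braket{v}{v}=1-\kappa$ and
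\begin{align}
\braket{e}{e}&=2-\kappa-2(1-\kappa)^{3/2}\leq2\kappa,\nonumber\\
|\braket{e}{v}|&=(1-\kappa)(1-\sqrt{1-\kappa})\leq\kappa.
\end{align}
Consequently,
\begin{align}
\norm{\xi_{t+1}}^2
&\leq\norm{\xi_t}^2-\kappa\norm{P_t\xi_t}^2+2\kappa\norm{P_t\psi_t}^2\nonumber\\
&\qquad+2\kappa\norm{P_t\xi_t}\norm{P_t\psi_t}\nonumber\\
&\leq\norm{\xi_t}^2+3\kappa\norm{P_t\psi_t}^2.
\end{align}
Since $\sum_t\norm{P_t\psi_t}^2=\mu$, we obtain $\norm{\xi_t}\leq x$ with $x=\sqrt{3\kappa\mu}$. This holds for all $t\leq N+1$, where $t=N+1$ denotes the end of the protocol. Thus, for every projector $\Gamma$,
\begin{align}\label{eq:transfer}
\norm{\Gamma\phi_t}^2\geq\norm{\Gamma\psi_t}^2-2x.
\end{align}
In particular, the attack is accepted with probability at least $1-\delta-2x$.

It remains to examine the delivered pairs. Tracing out the memory of the source gives $\rho_t=g_t\tau+(1-g_t)\sigma$. Here, $g_t$ is the conditional expectation value of $\Pi_t^\perp$, or zero if the source has given up. Define
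\begin{align}
\bar g=\frac1N\sum_{t\in S_U}g_t\in[0,1].
\end{align}
Apply Eq.~\eqref{eq:transfer} to the product of $\Pi_t^\perp$ and the projector onto $a_t=b_t=0$. Summing over $t$ and using $|S_U|\geq N-2K$ yields
\begin{align}\label{eq:gbar}
\mathbb E[1-\bar g]\leq\frac{2K+\nu}{N}+2x.
\end{align}
By Eq.~\eqref{eq:parameters}, $\omega_t-w$ is a fixed positive multiple of $g_t-(1-\gamma)$. Hence $\bar g\geq1-\gamma$ implies $\sum_{t\in S_U}(\omega_t-w)\geq0$. Soundness, Eq.~\eqref{eq:gbar}, and Markov's inequality now give
\begin{align}
\delta\geq1-\delta-2x-\frac1\gamma\left(\frac{2K+\nu}{N}+2x\right).
\end{align}
This implies Eq.~\eqref{eq:attack}, because $\gamma\leq1$ and $4\sqrt3<7$.

If each $\Pi_t$ depends only on the transcript, neither the corrections nor the systems $E_t$ influence a later round. Omitting them leaves a classical source with the same statistics.
\end{proof}

\subsection{The square-root bound}

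We next show that a good predictor exists whenever the target has no key. The tool is a form of repetition-code advantage distillation \cite{maurer}. The codewords below follow the classical analysis of Ref.~\cite{GGK}, and the quantum Chernoff exponent was used for this purpose in Ref.~\cite{SLT}. We prove the version that we need.

\begin{lemma}\label{lem:key}
Suppose that $\Rkey(\sigma)=0$. Let an LOPC protocol on finitely many copies of $\sigma$ give Alice a bit $a$ and Bob a bit $b$. Let $\Omega_{ab}$ be the corresponding subnormalized state of the purification and the transcript, and set $p_{ab}=\tr\Omega_{ab}$. Then
\begin{align}\label{eq:key}
Q(\Omega_{00},\Omega_{11})\leq\sqrt{p_{01}p_{10}}.
\end{align}
\end{lemma}

\begin{proof}
Write $Q$ for the left-hand side and suppose that $Q^2>p_{01}p_{10}$. Run the protocol $2n$ times independently. Alice sets $X=0$ if her string is $(01)^n$ and $X=1$ if it is $(10)^n$. Otherwise she announces failure. Bob defines $Y$ in the same way. Let $z>0$ be the probability that neither fails, and condition on this event. The probability that $X\neq Y$ is then
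\begin{align}
P_D=2(p_{01}p_{10})^n/z.
\end{align}

On the events $X=Y=0$ and $X=Y=1$, the eavesdropper holds $(\Omega_{00}\otimes\Omega_{11})^{\otimes n}/z$ and $(\Omega_{11}\otimes\Omega_{00})^{\otimes n}/z$, respectively. These operators have equal traces. Set $f(x)=\tr(\Omega_{00}^x\Omega_{11}^{1-x})$. Expanding in the two eigenbases and applying the Cauchy--Schwarz inequality gives $f(x)f(1-x)\geq Q^2$. By Theorem~\ref{thm:disc}(b), her smallest error probability in guessing $X$ therefore satisfies
\begin{align}
P_E\geq e^{-o(n)}Q^{2n}/z.
\end{align}

Conditional entropy is at least conditional min-entropy, so $H(X|E)\geq-\log_2(1-P_E)\geq P_E$. If $p_{01}p_{10}=0$, then $H(X|Y)=0$. Otherwise $\log_2(1/P_D)=\mathcal O(n)$, and Fano's inequality gives $H(X|Y)\leq P_D\log_2(e/P_D)=\mathcal O(nP_D)$. In both cases, $H(X|E)>H(X|Y)$ for a sufficiently large fixed $n$. Repeating the construction and applying Theorem~\ref{thm:DW} to the successful instances gives $\Rkey(\sigma)>0$, a contradiction.
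\end{proof}

Call a protocol \emph{transparent} if the laboratories have only classical memory, measure each kept system on arrival, and announce the POVM and its outcome before the next emission. This corresponds to Ref.~\cite{NZ}, where the history available to the source contains all earlier settings and outcomes.

\begin{theorem}[Square-root bound]\label{thm:sqrt}
Assume $w_*>w$, with $\theta$ and $\kappa$ as in Eq.~\eqref{eq:parameters}. Suppose that either (a) $\Rkey(\sigma)=0$, or (b) the protocol is transparent. Then
\begin{align}\label{eq:sqrt}
K\geq\min\left\{\frac{\theta N}{4},\ \frac{\theta^2}{2^{s+8}}\sqrt{\frac N\kappa}\right\}.
\end{align}
In case (b), soundness against classical sources suffices.
\end{theorem}

\begin{proof}
Let tildes refer to the honest run in which Bob's copy of the preshared string is replaced by an independent uniform string. The state of two equal uniform strings is at most $2^s$ times the state of two independent ones. Hence $\Omega^t_{ab}\leq2^s\tilde\Omega^t_{ab}$. Set $\tilde p^{\,t}_{ab}=\tr\tilde\Omega^t_{ab}$.

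In case (a), the modified run up to emission $t$ is an LOPC protocol on $t-1$ copies of $\sigma$, in which each half that would have passed is set aside unread. Lemma~\ref{lem:key} gives Eq.~\eqref{eq:key} for the operators $\tilde\Omega^t_{ab}$.

In case (b), trace out the purifying systems. Then $\tilde\Omega^t_{ab}$ is diagonal, and its entry at transcript $m$ factorizes as $f_A(m,a)f_B(m,b)h(m)$. The first two factors come from the local randomness, and $h(m)$ collects the Born probabilities of the announced outcomes. For each $m$, the product of the $00$ and $11$ entries equals the product of the $01$ and $10$ entries. The Cauchy--Schwarz inequality again gives Eq.~\eqref{eq:key}.

In either case,
\begin{align}
\sum_tQ(\tilde\Omega^t_{00},\tilde\Omega^t_{11})
\leq\frac12\sum_t(\tilde p^{\,t}_{01}+\tilde p^{\,t}_{10})\leq K.
\end{align}
Let $\Pi_t$ project onto the positive part of $\kappa\tilde\Omega^t_{11}-\tilde\Omega^t_{00}/N$. In case (b), this projector depends only on the transcript. Theorem~\ref{thm:disc}(a) yields
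\begin{align}
\kappa\mu+\frac\nu N\leq y,\qquad y=2^sK\sqrt{\frac\kappa N}.
\end{align}
If $K<\theta N/4$, Lemma~\ref{lem:attack} gives $\theta/2\leq7\sqrt y+y$. This forces $y\geq\theta^2/256$, which proves Eq.~\eqref{eq:sqrt}.
\end{proof}

\subsection{The logarithmic bound}

For a general target, each joint test supplies only a bounded amount of correlation, while an unpredictable joint test consumes an amount of order $\log N$. To make this precise, choose $D\geq1$ with
\begin{align}\label{eq:D}
\sigma\leq D\,\sigma_A\otimes\sigma_B.
\end{align}
Such a number exists because the support of $\sigma$ lies in that of $\sigma_A\otimes\sigma_B$. The predictor below raises an alarm when either laboratory is likely to test, in analogy with the search for intersection queries in Ref.~\cite{BM}.

\begin{theorem}[Logarithmic bound]\label{thm:log}
Assume $w_*>w$, with $\theta$ and $\kappa$ as in Eq.~\eqref{eq:parameters}, and set $J=1+K(1+\ln D)+s\ln2$. Then
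\begin{align}\label{eq:log}
J\geq\frac{\theta^2}{196\,\kappa}\ln\!\left(\frac{\theta^2N}{256J^2}\right).
\end{align}
Soundness against classical sources suffices.
\end{theorem}

\begin{proof}
Let $\lambda$ be the logarithm in Eq.~\eqref{eq:log}. We may assume $\lambda>0$, which implies $K\leq J\leq\theta N/16$.

Let $P$ be the distribution of the complete transcript in the honest run. Let $P'$ be its distribution when the source sends $\sigma_A\otimes\sigma_B$ and the preshared strings are replaced by independent ones. A transcript specifies which systems were kept, and its probability is a positive linear functional of their state and of the strings. Halves kept by only one laboratory have the same state in both runs, and there are at most $K$ joint tests. Eq.~\eqref{eq:D} therefore gives $P\leq RP'$ with $R=2^sD^K$. By Jensen's inequality, every function $f$ of the transcript satisfies
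\begin{align}\label{eq:change}
\mathbb E_P[f]\leq\ln R+\ln\mathbb E_{P'}[e^f].
\end{align}

Under $P'$, the two laboratories are in a product state conditional on the transcript before emission $t$. Thus, $a_t$ and $b_t$ are conditionally independent. Denote their conditional means by $\alpha_t$ and $\beta_t$, taken to be zero on impossible transcripts. Let the predictor raise an alarm when
\begin{align}
\max(\alpha_t,\beta_t)>u,\qquad u=\frac{16J}{\theta N}.
\end{align}

The conditional mean of $e^{-a_t}$ under $P'$ is $1-(1-e^{-1})\alpha_t\leq e^{-\alpha_t/2}$. Taking $f=\sum_t(\alpha_t/2-a_t)$ in Eq.~\eqref{eq:change} gives $\mathbb E_P\sum_t\alpha_t\leq2(K+\ln R)\leq2J$. The same holds for Bob, so
\begin{align}
\nu\leq4J/u=\theta N/4.
\end{align}

Let $M$ count the joint tests without an alarm, so that $\mu=\mathbb E_P[M]$. Under $P'$, each round contributes to $M$ with conditional probability at most $u^2$. Since $Nu^2e^\lambda=1$,
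\begin{align}
\mathbb E_{P'}[e^{\lambda M}]\leq(1+u^2e^\lambda)^N\leq e.
\end{align}
Eq.~\eqref{eq:change} then gives $\lambda\mu\leq\ln R+1\leq J$. Finally, Lemma~\ref{lem:attack} and the bounds on $K$ and $\nu$ give $7\sqrt{\kappa\mu}\geq\theta/2$. Combining these two inequalities proves Eq.~\eqref{eq:log}.
\end{proof}

\section{Certification protocols}\label{sec:upper}

We now match both lower bounds. The protocols use a reweighted single-shot estimator, as in Ref.~\cite{NZ}, and differ in how the test coins are produced.

\begin{theorem}[Achievable costs]\label{thm:upper}
There are constants $C,C'$, depending only on $\sigma$, $W$, and $\delta$, such that for $N\geq C'\epsilon^{-4}$:
\begin{enumerate}
\item[(a)] A transparent protocol without preshared bits has cost at most $C\sqrt N/\epsilon$.
\item[(b)] A protocol with at most $C\epsilon^{-2}\ln N$ preshared bits has cost at most $C\epsilon^{-2}$.
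\item[(c)] If $\Rkey(\sigma)>0$, a protocol without preshared bits has cost at most $C\epsilon^{-2}\ln N$.
\end{enumerate}
\end{theorem}

We prove the theorem in the next two subsections. Taking $C'$ large ensures that each stated cost satisfies $K\leq\epsilon N/32$.

\subsection{Independent coins}\label{sec:independent}

Fix informationally complete POVMs $\{M_i^A\}$ and $\{M_j^B\}$, and expand
\begin{align}
W=\sum_{i,j}X(i,j)\,M_i^A\otimes M_j^B,\qquad |X(i,j)|\leq B,
\end{align}
with $B\geq1$. Set $k=\lceil64B^2/(\delta\epsilon^2)\rceil$. Let $I$ consist of the last $N'\geq N/2$ rounds, and suppose that $S_U\subseteq I$. Assume that, in these rounds, $(a_t,b_t)$ is drawn independently of the past and of the source, with $\Pr(a_tb_t=1)=k/N'$. The laboratories proceed as follows:
\begin{enumerate}
\item \textit{Data collection.} Measure every kept system with the local POVM and announce the outcome. On a joint test, record $X_t=X(i_t,j_t)$.
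\item \textit{Certification.} Accept if
\begin{align}
\hat\omega=\frac1k\sum_{t\in I}a_tb_tX_t\leq w-\frac{3\epsilon}{4}.
\end{align}
\end{enumerate}

The variables $a_tb_tX_t/k-\omega_t/N'$ are martingale differences with conditional variance at most $B^2/(kN')$. By Chebyshev's inequality, with probability at least $1-\delta/4$,
\begin{align}\label{eq:cheb}
\left|\hat\omega-\frac1{N'}\sum_{t\in I}\omega_t\right|\leq\frac\epsilon4.
\end{align}
On this event, the honest source is accepted.

To bound the cost, we reject as soon as either laboratory has made at least $8/\delta$ times its expected number of tests in $I$. This happens with probability at most $\delta/4$ and leaves the other runs unchanged. At most $2K\leq\epsilon N/16$ rounds are lost, and $|\omega_t-w|\leq2$. For any source, acceptance and Eq.~\eqref{eq:cheb} therefore imply
\begin{align}\label{eq:slack}
\sum_{t\in S_U}(\omega_t-w)\leq-\frac{\epsilon N'}2+4K\leq-\frac{\epsilon N}8.
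\end{align}

For part (a), take $N'=N$ and let each laboratory test independently with probability $\sqrt{k/N}$. The cost is $\mathcal O(\sqrt{kN})$, as claimed.

\subsection{Coins distilled from the source}

Suppose first that the laboratories have a perfect common coin, so that $a_t=b_t$. The preceding protocol then stops after at most $K_1=\lceil8k/\delta\rceil$ tests in $I$. Its test schedule takes at most $(N+1)^{K_1}$ values. By rounding their probabilities, it can be sampled with $\ell_1$ error at most $1/N$ from
\begin{align}
\ell=\lceil(K_1+1)\log_2(N+1)\rceil
\end{align}
uniform bits. In part (b), these bits are preshared and $N'=N$. In part (c), they come from the following lemma. It is a form of the result of Ref.~\cite{HHHLO}, and we derive it in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:qkd}
If $\Rkey(\sigma)>0$, there is $r>0$ such that, for all large $n$, some LOPC protocol on $n$ pairs either aborts publicly or gives each laboratory a string of $\lfloor rn\rfloor$ bits, with two guarantees. On $\sigma^{\otimes n}$, it aborts with probability at most $e^{-rn}$. On every input, replacing both strings, when produced, by the same fresh uniform string changes their joint state with the transcript and any outside system by at most $e^{-rn}$ in trace norm.
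\end{lemma}

For part (c), both laboratories keep the first $n=\lceil\ell/r\rceil$ pairs and apply Lemma~\ref{lem:qkd}. They reject if it aborts. Otherwise they use the key to schedule the tests in the remaining $N'=N-n$ rounds. The cost is $n+K_1=\mathcal O(\epsilon^{-2}\ln N)$.

In both parts, the joint state of the schedules and everything outside the laboratories is within trace norm $\eta=2/N$ of an ideal state with a perfect common schedule. The honest source is thus rejected with probability at most $\delta/2+3/N\leq\delta$.

Soundness needs one more step, because the conditional states differ between the real and ideal runs. Let $h$ specify $\mathcal F_{t-1}$ and $(a_t,b_t)$. Write $P(h),\rho_t(h)$ for its probability and the conditional state in the real run, and $P'(h),\rho_t'(h)$ in the ideal run. If $P'(h)=0$, choose the state $\rho'_t(h)$ arbitrarily. Contractivity of the trace norm gives
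\begin{align}
\mathbb E_P\norm{\rho_t-\rho_t'}_1
&\leq\sum_h\norm{P(h)\rho_t(h)-P'(h)\rho_t'(h)}_1\nonumber\\
&\qquad+\sum_h|P(h)-P'(h)|\leq2\eta.
\end{align}
Set $\omega_t'=\tr(W\rho_t')$. By Markov's inequality, $\sum_{t\in I}|\omega_t-\omega_t'|<\epsilon N/8$ except with real probability $16\eta/\epsilon$. The event that the protocol accepts while the values $\omega'_t$ violate Eq.~\eqref{eq:slack} depends only on the classical record. Its ideal probability is at most $\delta/4$, so its real probability is at most $\delta/4+\eta$. The left-hand side of Eq.~\eqref{eq:sound} is therefore at most $\delta/4+\eta+16\eta/\epsilon$, which is below $\delta$ for large $C'$. This completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Optimal number of tests}\label{sec:optimal}

Combining the preceding sections gives our main result.

\begin{theorem}[Certification without a shared coin]\label{thm:main}
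Consider the model of Section~\ref{sec:model} without preshared bits, and fix $\sigma$, $W$, and $\delta\in(0,1/2)$.

(a) For a fixed threshold $w\in(\tr(W\sigma),1]$, as $N\to\infty$,
\begin{align}
K_N=\begin{cases}
\mathcal O(1), & w_*<w,\\
\Theta(\log N), & w_*>w,\ \Rkey(\sigma)>0,\\
\Theta(\sqrt N), & w_*>w,\ \Rkey(\sigma)=0.
\end{cases}
\end{align}

(b) Suppose that $\sigma$ has full rank and that $W$ is not of the form $W_A\otimes\mathds 1+\mathds 1\otimes W_B$. For all sufficiently small $\epsilon=w-\tr(W\sigma)>0$ and all $N\geq\epsilon^{-5}$,
\begin{align}
K_N=\begin{cases}
\Theta(\epsilon^{-2}\log N), & \Rkey(\sigma)>0,\\
\Theta(\sqrt N/\epsilon), & \Rkey(\sigma)=0,
\end{cases}
\end{align}
with constants independent of $\epsilon$ and $N$.
\end{theorem}

\begin{proof}
Suppose first that $w_*<w$. By semidefinite programming duality, $w_*$ is the infimum of $\tr(W'\sigma)$ over operators $W'=W_A\otimes\mathds 1+\mathds 1\otimes W_B\geq W$. There is no duality gap, since this constraint is strictly feasible. Choose such a $W'$ with $\tr(W'\sigma)<w$. Each laboratory tests independently with probability $k/N$ and measures its own term, obtaining $X_t^A$ or $X_t^B$. The estimator $\sum_t(a_tX^A_t+b_tX^B_t)/k$ differs from $\sum_t\tr(W'\rho_t)/N$ by a martingale of variance $\mathcal O(1/k)$. For a large constant $k$, the argument of Section~\ref{sec:independent} certifies the bound for $W'$, and hence for $W$, at bounded cost.

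The other upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, note that either $J\geq N^{0.45}$ or the logarithm in Eq.~\eqref{eq:log} is at least $0.1\ln N+\ln(\theta^2/256)$. Theorem~\ref{thm:log} thus gives, for large $N$,
\begin{align}\label{eq:Ks}
K+s=\Omega\!\left(\min\{N^{0.45},\kappa^{-1}\ln N\}\right),
\end{align}
with constants depending only on $\theta$ and $D$. Part (a) follows from Eqs.~\eqref{eq:sqrt} and~\eqref{eq:Ks} with a fixed $\tau$.

For part (b), let $V\neq0$ be the component of $W$ that is Hilbert--Schmidt orthogonal to all sums of local operators. Both partial traces of $V$ vanish. For small $\epsilon$,
\begin{align}
\tau=\sigma+\frac{2\epsilon V}{\tr(V^2)}
\end{align}
is a state with the marginals of $\sigma$, and $\gamma=1/2$. The matrix square root is smooth near $\sigma>0$, so
\begin{align}
\kappa\leq1-Q(\sigma,\tau)=\tfrac12\norm{\sqrt\sigma-\sqrt\tau}_2^2=\mathcal O(\epsilon^2).
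\end{align}
Since $\epsilon^{-2}\leq N^{0.4}$, Eqs.~\eqref{eq:sqrt} and~\eqref{eq:Ks} give the two lower bounds.
\end{proof}

Eq.~\eqref{eq:Ks} and Theorem~\ref{thm:upper}(b) also determine how much preshared secret is needed to recover the cost of Ref.~\cite{NZ}. In the regime of Theorem~\ref{thm:main}(b), certification with $\mathcal O(\epsilon^{-2})$ tests requires $\Theta(\epsilon^{-2}\log N)$ preshared bits. Up to a constant factor, this is the entropy of the original coin sequence. Unlimited local randomness and public discussion cannot reduce it further.

\subsection{Entanglement witnessing}

An entanglement witness is an observable that is nonnegative on all separable states. Certifying a negative use-round average corresponds to $w=0$.

\begin{corollary}\label{cor:witness}
Let $W$ be an entanglement witness with $\tr(W\sigma)<0$, and fix $w=0$ and $\delta\in(0,1/2)$. In the model of Section~\ref{sec:model}, $K_N=\Theta(\log N)$ if $\Rkey(\sigma)>0$, and $K_N=\Theta(\sqrt N)$ otherwise. Among transparent protocols without preshared bits, the optimal cost is $\Theta(\sqrt N)$ in both cases.
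\end{corollary}

\begin{proof}
By Theorems~\ref{thm:sqrt}, \ref{thm:upper}, and~\ref{thm:main}, it suffices to show that $\tr[W(\sigma_A\otimes\sigma_B)]>0$. This value is nonnegative, so suppose that it vanishes. Every pure product state in the support of $\sigma_A\otimes\sigma_B$ occurs with positive weight in some separable decomposition of that state. The witness therefore vanishes on all such states. They span the Hermitian operators on this support, which include $\sigma$. Hence $\tr(W\sigma)=0$, a contradiction.
\end{proof}

The order of growth thus depends on the state alone, and no choice of witness can improve it. Every entangled two-qubit state is distillable \cite{HHH}, so the Bell state and the partially entangled state studied in Ref.~\cite{NZ} both have cost $\Theta(\log N)$. The same holds for the bound entangled states with positive key of Ref.~\cite{HHHO}.

A recent preprint \cite{openai} reports an entangled state on $\mathbb C^{10}\otimes\mathbb C^{10}$ with zero distillable key, for protocols with joint local processing and two-way public communication. Granting that result, Corollary~\ref{cor:witness} gives an entangled state whose certification costs $\Theta(\sqrt N)$ tests with every witness that detects it. None of our proofs depends on that preprint.

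\subsection{Energy estimation}

Separable targets have no key and give unconditional examples of the square-root law. Consider an Ising bond $W=-Z\otimes Z$ between the laboratories, with target $\sigma=(\ketbra{00}+\ketbra{11})/2$ and threshold $w=0$. The anticorrelated mixture has the same marginals, so $w_*=1$ and $K_N=\Theta(\sqrt N)$. The Bell state $(\ket{00}+\ket{11})/\sqrt2$ has the same energy and marginals as $\sigma$, but its cost is $\Theta(\log N)$. Entanglement thus makes the certification of this diagonal observable exponentially cheaper.

\section{Conclusions}\label{sec:conclusion}

We have determined, up to constant factors, the cost of spot checking between two laboratories that are not given a common secret coin. When some state with the target's marginals strictly violates the bound to be certified, the number of tests must grow with the length of the run. It grows logarithmically if the target has distillable key, in which case it is optimal to distill the test schedule from the source. Otherwise, no interactive protocol improves on independent local coins by more than a constant factor. The rate $\Rkey(\sigma)$ is therefore positive exactly when such certification is possible with $o(\sqrt N)$ tests, although the task itself outputs only one public bit.

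The square-root bound for general protocols uses a source that recovers the untested systems and so erases the disturbance caused by its predictions. We do not know whether it holds for all targets without key when those systems are guaranteed to be destroyed. The logarithmic bound and the bound for transparent protocols are unaffected by this question. We have also not treated the boundary case $w_*=w$, or optimized the dependence on $\delta$.

Two further problems follow naturally. The first is whether the leading coefficient of $\log N$ can be expressed through the value of $\Rkey(\sigma)$. The second is which growth rates are possible with three or more laboratories, where some groups may be able to distill a common key while others cannot.

\begin{thebibliography}{99}

\bibitem{gocanin} A. Go\v{c}anin, I. \v{S}upi\'c, and B. Daki\'c, Sample-efficient device-independent quantum state verification and certification, PRX Quantum \textbf{3}, 010317 (2022).

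\bibitem{NZ} M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913 (2026).

\bibitem{ZSK} Y. Zhang, A. Seshadri, and E. Knill, An efficient method for spot-checking quantum properties with sequential trials, arXiv:2602.08114 (2026).

\bibitem{LCA} H.-K. Lo, H. F. Chau, and M. Ardehali, Efficient quantum key distribution scheme and a proof of its unconditional security, J. Cryptol. \textbf{18}, 133 (2005).

\bibitem{TLGR} M. Tomamichel, C. C. W. Lim, N. Gisin, and R. Renner, Tight finite-key analysis for quantum cryptography, Nat. Commun. \textbf{3}, 634 (2012).

\bibitem{hwang} W. Y. Hwang, I. G. Koh, and Y. D. Han, Quantum cryptography without public announcement of bases, Phys. Lett. A \textbf{244}, 489 (1998).

\bibitem{tan} E. Y.-Z. Tan \emph{et al.}, Improved DIQKD protocols with finite-size analysis, Quantum \textbf{6}, 880 (2022).

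\bibitem{HHHLO} K. Horodecki, M. Horodecki, P. Horodecki, D. Leung, and J. Oppenheim, Quantum key distribution based on private states: Unconditional security over untrusted channels with zero quantum capacity, IEEE Trans. Inf. Theory \textbf{54}, 2604 (2008).

\bibitem{strasser} M. Strasser, C. P\"opper, S. \v{C}apkun, and M. \v{C}agalj, Jamming-resistant key establishment using uncoordinated frequency hopping, in \emph{IEEE Symposium on Security and Privacy} (2008).

\bibitem{mayers} D. Mayers, Unconditionally secure quantum bit commitment is impossible, Phys. Rev. Lett. \textbf{78}, 3414 (1997).

\bibitem{lochau} H.-K. Lo and H. F. Chau, Is quantum bit commitment really possible?, Phys. Rev. Lett. \textbf{78}, 3410 (1997).

\bibitem{gao} J. Gao, Quantum union bounds for sequential projective measurements, Phys. Rev. A \textbf{92}, 052331 (2015).

\bibitem{maurer} U. M. Maurer, Secret key agreement by public discussion from common information, IEEE Trans. Inf. Theory \textbf{39}, 733 (1993).

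\bibitem{GGK} A. Gohari, O. G\"unl\"u, and G. Kramer, Coding for positive rate in the source model key agreement problem, IEEE Trans. Inf. Theory \textbf{66}, 6303 (2020).

\bibitem{SLT} M. Stasiuk, N. L\"utkenhaus, and E. Y.-Z. Tan, The quantum Chernoff divergence in advantage distillation for QKD and DIQKD, arXiv:2212.06975 (2022).

\bibitem{DW} I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Secure key from bound entanglement, Phys. Rev. Lett. \textbf{94}, 160502 (2005).

\bibitem{PS} R. T. Powers and E. St{\o}rmer, Free states of the canonical anticommutation relations, Commun. Math. Phys. \textbf{16}, 1 (1970).

\bibitem{NS} M. Nussbaum and A. Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Stat. \textbf{37}, 1040 (2009).

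\bibitem{BM} B. Barak and M. Mahmoody-Ghidary, Merkle puzzles are optimal: An $O(n^2)$-query attack on any key exchange from a random oracle, in \emph{Advances in Cryptology, CRYPTO} (2009).

\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, Inseparable two spin-$\frac12$ density matrices can be distilled to a singlet form, Phys. Rev. Lett. \textbf{78}, 574 (1997).

\bibitem{openai} OpenAI, Entanglement with zero distillable secret key in local dimension ten, preprint, \url{https://github.com/openai/math} (2026).

\bibitem{TCR} M. Tomamichel, R. Colbeck, and R. Renner, A fully quantum asymptotic equipartition property, IEEE Trans. Inf. Theory \textbf{55}, 5840 (2009).

\bibitem{renner} R. Renner, \emph{Security of Quantum Key Distribution}, Ph.D. thesis, ETH Zurich (2005), arXiv:quant-ph/0512258.

\bibitem{CKR} M. Christandl, R. K\"onig, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. \textbf{102}, 020504 (2009).

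\bibitem{nahar} S. Nahar, D. Tupkary, Y. Zhao, N. L\"utkenhaus, and E. Y.-Z. Tan, Postselection technique for optical quantum key distribution with improved de Finetti reductions, PRX Quantum \textbf{5}, 040315 (2024).

\end{thebibliography}

\appendix

\section{Key generation from an untrusted source}\label{app:key}

We derive Lemma~\ref{lem:qkd} from standard results in quantum key distribution. Since $\Rkey(\sigma)>0$, some LOPC map on a fixed number $n_0$ of copies of $\sigma$ produces bits $X,Y$ with
\begin{align}\label{eq:block}
H(X|E)>0.9,\qquad\Pr(X\neq Y)<0.01,
\end{align}
where $E$ includes the purification and the transcript. By continuity, there is $\zeta>0$ such that Eq.~\eqref{eq:block} also holds on $\rho^{\otimes n_0}$ whenever $\norm{\rho-\sigma}_1\leq2\zeta$. Given $n$ pairs, the laboratories proceed as follows:
\begin{enumerate}
\item \textit{Acceptance test.} Permute the pairs with a public random permutation. Perform local tomography on the first $\lceil n/2\rceil$ pairs, and abort if the linear estimate is farther than $\zeta$ from $\sigma$ in trace norm.
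\item \textit{Raw key.} Apply the fixed map to $m=\lfloor n/(2n_0)\rfloor$ disjoint blocks of the other pairs, obtaining strings $X^m$ and $Y^m$.
\item \textit{Error correction.} Alice announces a two-universal hash of $X^m$ of length $\lceil0.3m\rceil$. Bob selects a string with this hash within Hamming distance $0.02m$ of $Y^m$, or an arbitrary string if there is none.
\item \textit{Privacy amplification.} Both apply a second public two-universal hash, of length $\lfloor0.3m\rfloor$.
\end{enumerate}

Consider first an input $\rho^{\otimes n}$. By Hoeffding's inequality, the tomographic error exceeds $\zeta$ with probability $e^{-\Omega(n)}$, uniformly in $\rho$. Hence $\sigma$ passes the test, and every $\rho$ with $\norm{\rho-\sigma}_1>2\zeta$ fails it, except with this probability.

For the remaining states $\rho$, Eq.~\eqref{eq:block} applies, and the tomographic data are independent of the blocks. The raw strings differ in at most $0.02m$ positions except with probability $e^{-\Omega(n)}$. The corresponding Hamming ball contains at most $2^{0.15m}$ strings, so Bob recovers $X^m$ except with probability $e^{-\Omega(n)}$. For a binary variable, the asymptotic equipartition property \cite{TCR} gives
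\begin{align}
H_{\min}^{\eta}(X^m|E^m)\geq mH(X|E)-c\sqrt{m\log_2(2/\eta^2)}
\end{align}
whenever $m\geq\frac85\log_2(2/\eta^2)$, with an absolute constant $c$. The right-hand side is at least $0.8m$ for some $\eta=e^{-\Omega(n)}$. After the error-correction message, it still exceeds the key length by at least $0.2m-1$. The leftover hash lemma \cite{renner} then bounds the secrecy error by $e^{-\Omega(n)}$.

The protocol is permutation invariant and acts on pairs of fixed dimension. The postselection theorem \cite{CKR}, in the form given in Ref.~\cite{nahar}, converts such a proof with error $\eta'$ for i.i.d.\ inputs into one with error $\mathrm{poly}(n)\sqrt{\eta'}$ for arbitrary inputs, at the price of $\mathcal O(\log n)$ bits of min-entropy. The linear surplus above covers this loss, and the error remains $e^{-\Omega(n)}$. Choosing $r$ sufficiently small and keeping the first $\lfloor rn\rfloor$ key bits proves the lemma.\qed

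\end{document}
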